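\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pf}{\mathcal{P}_{\mathrm f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}

\title{Rigidity of the Sliced Wasserstein Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $1$-Wasserstein distance is conditionally negative definite on the line, and so yields Gaussian-type kernels there, but this fails in the plane. Carri\`ere, Cuturi and Oudot obtained a kernel for persistence diagrams by slicing the plane with lines. We prove that slicing is forced. For every $N$ and $d$, the normalized Sliced Wasserstein distance is the only conditionally negative definite function on $N$-point clouds in $\R^d$ that equals the $1$-Wasserstein distance whenever two clouds differ only along a line. No invariance, continuity, triangle inequality or functional form is assumed. For fixed $N$, the result is robust to small relative errors, uniformly in $d$. It is a global phenomenon, and fails for clouds confined to a disc.

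We also prove that slicing is optimal in the following sense. Among the conditionally negative definite pseudometrics on finitely supported probability measures that charge the exact cost for moving mass from one point to another, the Sliced Wasserstein distance is the largest on every pair. The distance of Carri\`ere, Cuturi and Oudot is likewise the largest such pseudometric on weighted persistence diagrams that shares its costs for moving or deleting mass at a single point.
\end{abstract}

\section{Introduction}

Point clouds, histograms and persistence diagrams are usually compared by optimal transport, while many learning algorithms access their data through a positive definite kernel. The obvious way to combine the two is to form $\exp(-\W/2\sigma^2)$, where $\W$ is the $1$-Wasserstein distance. This is a kernel for all $\sigma>0$ precisely when $\W$ is conditionally negative definite, which is true on the line and false in every higher dimension. One therefore needs a substitute for $\W$.

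\paragraph{Slicing as a substitute.} The Sliced Wasserstein distance $\SW$ of Rabin et al.~\cite{Rabin} averages the transport costs of one-dimensional projections. Carri\`ere, Cuturi and Oudot~\cite{CCO} built their kernel for persistence diagrams from it. Their construction uses two properties of $\W$ on the line~\cite[Proposition~2.1]{CCO}: it is conditionally negative definite, and it ignores mass that is common to its arguments. They proved that the result is stable, and discriminative on diagrams of bounded cardinality. They also suggested, on experimental grounds, that it is the best natural analogue of a Gaussian kernel~\cite[Section~4.4]{CCO}.

Averaging over projections looks like one device among many, and this raises two questions. Is there another way to extend the one-dimensional kernel? Can another substitute separate measures better while charging the same price for elementary moves? We give both questions a precise form, in which the answer is no.

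\paragraph{Related work.} One line of work constructs kernels. Early ones for diagrams use heat diffusion~\cite{Reininghaus} or mean embeddings~\cite{Kusano}. Sliced kernels for probability measures are studied in~\cite{Kolouri,Meunier}. Variants slice along nonlinear functions~\cite{GSW} or trees~\cite{Le}, treat the diagonal differently~\cite{JL,UP}, or replace half-planes by local windows~\cite{Temple}.

A second line measures what is lost. Planar transport has no bi-Lipschitz embedding into $L_1$~\cite{NS}, and its distortion on the $n\times n$ grid is of order $\log n$~\cite{GO}. Obstructions for diagrams appear in~\cite{CB}. Sliced and unsliced distances are compared quantitatively in~\cite{CFMW,Dym,NWS}. These results bound distortions, and do not single out one substitute.

Our methods are closer to integral geometry. Chentsov~\cite{Chentsov} represented L\'evy's Brownian motion by white noise on hyperplanes, which gives the feature map of $\SW$ for one-point clouds. Ambartzumian~\cite{Amb} and Alexander~\cite{Alex} related metrics that are additive along lines to measures on hyperplanes, in their work on Hilbert's fourth problem. Those theorems concern distances between points. To our knowledge, the corresponding uniqueness question for clouds has not been considered in the literature. In Section~\ref{sec:max} we borrow two further ideas: linearizing a map on measures by differentiation, as in~\cite{NS}, and forcing cuts to be half-spaces by monotonicity along lines, as in~\cite{CK,LR}.

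\paragraph{Contributions.} We normalize $\SW$ so that $\SW(\delta_x,\delta_y)=|x-y|$.
\begin{itemize}
\item \emph{Uniqueness} (Theorem~\ref{th:unique}). If a conditionally negative definite function on the $N$-point clouds of $\R^d$ equals $\W$ whenever two clouds differ only along a line, then it equals $\SW$ everywhere. This is our main result. Its hypothesis does not mention projections, and concerns only a null set of pairs when $N,d\ge2$.
\item \emph{Robustness} (Theorem~\ref{th:robust}). A small relative error on these pairs forces a small relative error on all pairs. The tolerance is not explicit. It depends on $N$, but not on $d$ or on the scale of the data.
\item \emph{Maximal discriminativity} (Theorems~\ref{th:max} and~\ref{th:diag}). On finitely supported probability measures, $\W$ is the largest pseudometric that charges $m|x-y|$ for moving mass $m$ from $x$ to $y$. We show that $\SW$ is the largest conditionally negative definite one. We prove the analogous statement for Crofton metrics on convex domains, and for the distance of~\cite{CCO} on weighted diagrams with its own one-point costs.
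\end{itemize}
Section~\ref{sec:examples} shows what goes wrong under weaker hypotheses. We do not claim that $\SW$ minimizes distortion among arbitrary kernels.

\section{Background}

\subsection{Kernel Methods}

A symmetric function $\psi:\mathcal X\times\mathcal X\to\R$ that vanishes on the diagonal is \emph{conditionally negative definite} (c.n.d.) if $\sum_{i,j}a_ia_j\psi(x_i,x_j)\le0$ whenever $\sum_ia_i=0$. By Schoenberg's theorems~\cite[Chapter~3]{Berg}, this holds if and only if $e^{-t\psi}$ is positive definite for all $t>0$. It is also equivalent to the existence of a \emph{feature map} $\Phi$ into a real Hilbert space $\F$ with $\psi(x,y)=\|\Phi(x)-\Phi(y)\|^2$. In that case
\begin{equation}\label{eq:gram}
\Big\|\sum_ia_i\Phi(x_i)\Big\|^2=-\frac12\sum_{i,j}a_ia_j\psi(x_i,x_j)\qquad\text{whenever }\sum_ia_i=0 .
\end{equation}
Thus norms, inner products and linear relations of zero-sum combinations can be computed in any feature map of $\psi$. Only the differences of a feature map need to lie in $\F$.

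\subsection{Wasserstein and Sliced Wasserstein Distances}

For positive measures $\mu,\nu$ on $\R^d$ with equal finite mass and finite first moments, $\W(\mu,\nu)$ is the optimal transport cost for the Euclidean distance. It depends only on $\mu-\nu$. Let $\Cl_N(\R^d)$ be the set of \emph{clouds} $X=\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed. Let $\Pf(\Omega)$ be the set of finitely supported probability measures on $\Omega$.

Let $\HH\simeq\mathbb S^{d-1}\times\R$ be the set of open half-spaces $H(\theta,t)=\{x:\ip x\theta>t\}$. The \emph{opposite} of $H(\theta,t)$ is $H(-\theta,-t)$, and the words \emph{even} and \emph{odd} refer to this involution. Put $\chi_x(H)=\one_H(x)$. We equip $\HH$ with the measure $\lambda=\kappa_d\dd\theta\dd t$, where $\kappa_d^{-1}=\int|\theta_1|\dd\theta$. This normalization gives Crofton's formula $\int|\chi_x-\chi_y|\dd\lambda=|x-y|$. Writing $\mu^\theta$ for the image of $\mu$ under $\ip\cdot\theta$, we set
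\[
\SW(\mu,\nu)=\kappa_d\int\W(\mu^\theta,\nu^\theta)\dd\theta=\int_\HH|\mu(H)-\nu(H)|\dd\lambda(H).
\]
This is a metric, and $\SW\le\W$. If $L$ is an affine subspace, then $H\mapsto H\cap L$ sends $\lambda$ to the corresponding measure of $L$. Hence $\SW$ does not depend on the ambient space, and $\SW=\W$ when $\mu-\nu$ is supported on a line. On $\Cl_N(\R^d)$, a feature map of $\SW$ with differences in $L^2(\lambda)^N$ is
\begin{equation}\label{eq:model}
\Psi(X)=(\Psi_k(X))_{k=1}^N,\qquad \Psi_k(X)(H)=\one_{X(H)\ge k}.
\end{equation}

\paragraph{Persistence diagrams.} A \emph{weighted diagram} is a finitely supported positive measure on the open half-plane above the diagonal $\Delta$. Ordinary finite diagrams are those with integer weights. With $\pi_\Delta$ the orthogonal projection onto $\Delta$, put
\begin{equation}\label{eq:diag}
\SW_\Delta(\mu,\nu)=\SW(\mu+\pi_\Delta\nu,\ \nu+\pi_\Delta\mu).
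\end{equation}
This is $\pi/2$ times the distance of~\cite{CCO}. It is the $L^1$ norm of a linear function of $\mu-\nu$, and hence a c.n.d.\ pseudometric.

\subsection{Functions and Measures on Half-Spaces}

Let $\Od$ be the space of real odd functions in $L^2(\lambda)$. It contains the \emph{dipoles} $\chi_y-\chi_x$. For $g\in\Od$, define $\tilde g$ on $\R^d$ by
\[
\tilde g(r\theta)=-ir\int_\R g(\theta,t)e^{-irt}\dd t ,
\]
in the $L^2$ sense. This is consistent because $g$ is odd. By Plancherel's theorem and polar coordinates,
\begin{equation}\label{eq:planch}
\|g\|^2=\frac{\kappa_d}{\pi}\int_{\R^d}|\tilde g(\xi)|^2\,|\xi|^{-d-1}\dd\xi ,
\end{equation}
and $\tilde g$ ranges over all functions with $\tilde g(-\xi)=\overline{\tilde g(\xi)}$ for which this integral is finite. If $g(H)=u(H)$ for a finite signed measure $u$ with mass zero and finite first moment, then $\partial_tg=-u^\theta$, so $\tilde g$ is the Fourier transform $\hat u$.

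The next two lemmas are classical. We include their short proofs.

\begin{lem}\label{lem:dense}
\emph{(i)} Let $u\ne0$ be a finitely supported signed measure of mass zero. The functions $H\mapsto u(H-x)$, $x\in\R^d$, have dense span in $\Od$. In particular, so do the dipoles parallel to any fixed direction.

\emph{(ii)} If $F:\R^d\to\F$ satisfies $\|F(x)-F(y)\|^2=|x-y|$, then there is a unique bounded linear map $U:\Od\to\F$ with $U(\chi_y-\chi_x)=F(y)-F(x)$ for all $x,y$, and $U$ is an isometry.
\end{lem}

\begin{proof}
If $g$ is orthogonal to the functions in (i), then the integrable function $\hat u\,\overline{\tilde g}\,|\xi|^{-d-1}$ has zero Fourier transform. Since $\hat u$ is analytic and not identically zero, $g=0$. Part (ii) follows from (i) and~\eqref{eq:gram}.
\end{proof}

For an open convex set $\Omega\subseteq\R^d$, let $\HH_\Omega$ be the set of half-spaces whose boundary meets $\Omega$.

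\begin{lem}\label{lem:crofton}
An even signed Radon measure $\omega$ on $\HH_\Omega$ such that $\int|\chi_x-\chi_y|\dd\omega=0$ for all $x,y\in\Omega$ is zero.
\end{lem}

\begin{proof}
Let $\varphi\in C_c(\Omega)$, and let $\varphi^\theta(t)$ be its integral over $\partial H(\theta,t)$. Take $y=x+se$, integrate against $\varphi(x)\dd x/s$, and let $s\downarrow0$. This gives $\int|\ip\theta e|\varphi^\theta(t)\dd\omega=0$ for every $e$. The cosine transform is injective on even measures~\cite[\S3.5]{Schneider}, so the $\theta$-marginal of $\varphi^\theta(t)\,\omega$ vanishes.

Disintegrate $\omega$ over $\theta$ into measures $\omega_\theta$. Using a countable dense family of test functions, we find that for almost every $\theta$ we have $\int\varphi^\theta\dd\omega_\theta=0$ for all $\varphi$. Taking for $\varphi$ the translates of an approximate identity gives $\omega_\theta=0$.
\end{proof}

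\section{Uniqueness of the Sliced Wasserstein Kernel}

\subsection{The Uniqueness Theorem}

\begin{defin}
Two measures $\mu,\nu$ of equal mass are \emph{aligned} if $\mu-\nu$ is supported on a line. A function $\psi$ is \emph{exact on lines} if $\psi(\mu,\nu)=\W(\mu,\nu)$ for all aligned pairs in its domain.
\end{defin}

Aligned clouds may share points outside the line. The definition thus combines the two properties used in~\cite{CCO}, but asks for the cancellation of common mass only in one-dimensional problems.

\begin{thm}\label{th:unique}
Let $N,d\ge1$. If $\psi$ is c.n.d.\ on $\Cl_N(\R^d)$ and exact on lines, then $\psi=\SW$.
\end{thm}

There is nothing to prove if $N=1$ or $d=1$. In the next two subsections, $\psi$ satisfies the hypothesis and $\Phi$ is a feature map of $\psi$. Moving one point by a distance $r$ moves $\Phi$ by $\sqrt r$, so $\Phi$ is continuous.

The main work is the case $N=d=2$. We attach an isometry $A_\alpha:\Od\to\F$ to each direction of the plane, and show that it has orthogonal increments in $\alpha$. An estimate on thin triangles then shows that the increment over an arc only sees the lines whose direction lies in that arc. This is how the slices appear.

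\subsection{Two Points in the Plane}\label{sec:two}

Let $N=d=2$, and write $\Phi(x,y)$ for $\Phi(\delta_x+\delta_y)$. Define $b$ and $A$ by
\begin{equation}\label{eq:split}
b(x)=\Phi(x,x)/\sqrt2,\qquad \sqrt2\,\Phi(x,y)=b(x)+b(y)+A[x,y].
\end{equation}
On a line parametrized by arc length, $\psi$ has the feature map $\{s\le t\}\mapsto(\one_{(-\infty,s]},\one_{(-\infty,t]})$. In this model,
\[
b(t)-b(s)=\tfrac1{\sqrt2}(\one_{[s,t]},\one_{[s,t]}),\qquad A[s,t]=\tfrac1{\sqrt2}(-\one_{[s,t]},\one_{[s,t]}).
\]
By~\eqref{eq:gram}, we obtain the following facts.
\begin{itemize}
\item We have $\|b(x)-b(y)\|^2=|x-y|$. Let $B:\Od\to\F$ be the isometry given by Lemma~\ref{lem:dense}.
\item The vector $A(I)$ is additive under subdivision of the segment $I$, and $\|A(I)\|^2$ is the length of $I$.
\item The vector $A(I)$ is orthogonal to $b(p)-b(q)$ for all $p,q$ on the line of $I$.
\end{itemize}
For a segment $I$ oriented from $p$ to $q$, write $\partial I=\chi_q-\chi_p$. We introduce two defects, neither of which depends on orientations:
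\[
c(z;I)=\ip{b(z)-b(p)}{A(I)},\qquad E(I,I')=\ip{A(I)}{A(I')}-\ip{|\partial I|}{|\partial I'|}.
\]
In the first formula, $p$ may be replaced by any point on the line of $I$. Our goal is to show that $c$ and $E$ vanish.

We have $\big\||\chi_x-\chi_y|-|\chi_{x'}-\chi_y|\big\|^2=|x-x'|$, and therefore
\[
\|A[y,x]-A[y,x']\|^2=|x-x'|-2E([y,x],[y,x']).
\]
Expanding the identity $\|\Phi(x,y)-\Phi(x',y)\|^2=|x-x'|$ with~\eqref{eq:split} now gives
\begin{equation}\label{eq:corner}
E([y,x],[y,x'])=-c(x';[y,x])-c(x;[y,x']).
\end{equation}
By additivity in each segment, it follows that
\begin{equation}\label{eq:rays}
E(I,I')=-\ip{B\partial I'}{A(I)}-\ip{B\partial I}{A(I')}
\end{equation}
whenever $I$ and $I'$ lie on two rays with a common origin and point away from it.

Let $e_\alpha=(\cos\alpha,\sin\alpha)$, and let $J_\alpha:\Od\to L^2(\lambda)$ be multiplication by $\sgn\ip\theta{e_\alpha}$. If $I$ has direction $e_\alpha$, then $|\partial I|=J_\alpha\partial I$.

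\begin{lem}\label{lem:parallel}
For each $\alpha$ there is a linear isometry $A_\alpha:\Od\to\F$ with $A_\alpha\partial I=A(I)$ for all segments $I$ of direction $e_\alpha$. Moreover $A_{\alpha+\pi}=-A_\alpha$, and $\alpha\mapsto A_\alpha g$ is continuous for each $g\in\Od$.
\end{lem}

\begin{proof}
Let $I,I'$ both have direction $e_\alpha$. Send a point $y$ to infinity along the line of $I$, in the direction $-e_\alpha$, and turn $I'$ about its starting point so that it points away from $y$. The turned segment converges to $I'$, so~\eqref{eq:rays} holds for $I,I'$ by continuity. For the same reason it holds after both segments are reversed, which changes the sign of the right-hand side only. Hence $E(I,I')=0$, that is, $\ip{A(I)}{A(I')}=\ip{\partial I}{\partial I'}$. Lemma~\ref{lem:dense}(i) now gives $A_\alpha$, and clearly $A_{\alpha+\pi}=-A_\alpha$.

Let $I_\beta$ be $I$ turned about its starting point to the direction $e_\beta$. Then
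\[
\|A_\beta\partial I-A_\alpha\partial I\|\le\|\partial I-\partial I_\beta\|+\|A(I_\beta)-A(I)\|\longrightarrow0\qquad(\beta\to\alpha).
\]
Continuity for all $g$ follows by density.
\end{proof}

For $\alpha\le\beta\le\alpha+\pi$, put
\[
P_{\alpha,\beta}=\tfrac12(A_\alpha-A_\beta),\qquad \Gamma_{\alpha,\beta}=\{\xi\in\R^2:\ip\xi{e_\gamma}=0\text{ for some }\gamma\in[\alpha,\beta]\}.
\]
Let $Q_{\alpha,\beta}$ be the orthogonal projection of $\Od$ that multiplies $g(\theta,t)$ by $\one_{\Gamma_{\alpha,\beta}}(\theta)$. Equivalently, it multiplies $\tilde g$ by $\one_{\Gamma_{\alpha,\beta}}$. Up to null sets, the multipliers of $J_\alpha$ and $J_\beta$ differ exactly when $\theta\in\Gamma_{\alpha,\beta}$.

\begin{lem}\label{lem:orth}
If $\alpha\le\beta\le\alpha'\le\beta'\le\alpha+\pi$, then $P_{\alpha,\beta}$ and $P_{\alpha',\beta'}$ have orthogonal ranges.
\end{lem}

\begin{proof}
By continuity, we may assume that all the inequalities are strict. For a segment $I=[p,q]$ of direction $e$, put $c^*(z;I)=\sgn\det(e,z-p)\,c(z;I)$. We claim that if $I'=[p',q']$ has direction $e'$ with $\det(e,e')>0$, then
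\begin{equation}\label{eq:exact}
E(I,I')=\big[c^*(q;I')-c^*(p;I')\big]-\big[c^*(q';I)-c^*(p';I)\big].
\end{equation}
Let $y$ be the intersection of the two lines. Both sides are additive in each segment, so we may assume that $I\subset y+\epsilon\R_+e$ and $I'\subset y+\epsilon'\R_+e'$, with signs $\epsilon,\epsilon'$. The two brackets are then $-\epsilon\ip{B\partial I}{A(I')}$ and $\epsilon'\ip{B\partial I'}{A(I)}$. So~\eqref{eq:exact} is~\eqref{eq:rays} for the segments oriented away from $y$.

Now let $g=\chi_x-\chi_{x+e_\alpha}-\chi_{x+e_\beta}+\chi_{x+e_\alpha+e_\beta}$. Then $g=\partial I_1-\partial I_2=\partial I_3-\partial I_4$, where $I_1,I_2$ are the sides of this parallelogram with direction $e_\alpha$, and $I_3,I_4$ are those with direction $e_\beta$. With $(\epsilon_i)=(1,-1,-1,1)$ and $I_i=[p_i,q_i]$, we have
\[
(A_\alpha-A_\beta)g=\sum_i\epsilon_iA(I_i),\qquad (J_\alpha-J_\beta)g=\sum_i\epsilon_i|\partial I_i|,\qquad \sum_i\epsilon_i(\delta_{q_i}-\delta_{p_i})=0 .
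\]
Define $g'$ and $I'_j$ in the same way from $\alpha',\beta'$ and any point $x'$. Formula~\eqref{eq:exact} applies to every pair $(I_i,I'_j)$. In $\sum_{i,j}\epsilon_i\epsilon_jE(I_i,I_j')$, the first bracket cancels on summing over $i$, and the second on summing over $j$. Hence
\[
\ip{(A_\alpha-A_\beta)g}{(A_{\alpha'}-A_{\beta'})g'}=\ip{(J_\alpha-J_\beta)g}{(J_{\alpha'}-J_{\beta'})g'}=0,
\]
since the last two functions have disjoint supports. By Lemma~\ref{lem:dense}(i), the vectors $g$ have dense span, and so do the vectors $g'$.
\end{proof}

\begin{lem}\label{lem:thin}
If $\alpha_0<\beta_0<\alpha_0+\pi$, then $P_{\alpha_0,\beta_0}=P_{\alpha_0,\beta_0}Q_{\alpha_0,\beta_0}$.
\end{lem}

\begin{proof}
By density, it suffices to show that $P_{\alpha_0,\beta_0}g=0$ when $\tilde g$ is smooth with compact support disjoint from $\Gamma_{\alpha_0,\beta_0}$. Fix such a $g$, and fix $s>0$ with $2s|\xi|<\pi$ on the support of $\tilde g$.

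\emph{Step 1: triangles.} For three points $x,y,z$, let $T(z)=\frac12(A[x,z]+A[z,y]-A[x,y])$. Expanding the square and applying~\eqref{eq:corner} at the three vertices, we get
\begin{equation}\label{eq:triangle}
\|T(z)\|^2=\tfrac12\big(|x-z|+|z-y|-|x-y|\big)+c(z;[x,y]).
\end{equation}
Given $x\in\R^2$, an angle $\alpha$, $t\in[s,2s]$ and $h>0$, take
\[
y=x+3se_\alpha,\qquad z_0=x+te_\alpha,\qquad z_\pm=z_0\pm he_{\alpha+\pi/2}.
\]
The segments $[x,z_+]$ and $[z_+,y]$ have directions $e_{\alpha+a}$ and $e_{\alpha-a'}$, where $a=\arctan(h/t)$ and $0<a'<\pi/2$. By the linearity of $A_\alpha$,
\[
T(z_+)=-P_{\alpha,\alpha+a}(\chi_{z_+}-\chi_x)+P_{\alpha-a',\alpha}(\chi_y-\chi_{z_+}).
\]
The two terms are orthogonal by Lemma~\ref{lem:orth}. With~\eqref{eq:triangle}, this gives
\begin{align}
\|P_{\alpha,\alpha+a}(\chi_{z_+}-\chi_x)\|^2&\le\|T(z_+)\|^2+\|T(z_-)\|^2\nonumber\\
&\le h^2/s+\ip{B(\chi_{z_+}+\chi_{z_-}-2\chi_{z_0})}{A[x,y]}.\label{eq:thin}
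\end{align}

\emph{Step 2: averaging over the apex.} Put
\[
K_h(x,\alpha)=\frac1h\int_s^{2s}\|P_{\alpha,\alpha+a}(\chi_{z_+}-\chi_x)\|^2\dd t,\qquad
w_h=\frac1h\int_s^{2s}(\chi_{z_+}+\chi_{z_-}-2\chi_{z_0})\dd t .
\]
By~\eqref{eq:thin}, $0\le K_h(x,\alpha)\le h+\ip{Bw_h}{A[x,y]}$. In the frame $(e_\alpha,e_{\alpha+\pi/2})$,
\[
|\tilde w_h(\xi)|=\big|\widehat{\one_{[s,2s]}}(\xi_1)\big|\,\frac{2(1-\cos h\xi_2)}h .
\]
Use $|\xi|\ge|\xi_2|$ in~\eqref{eq:planch} and substitute $r=h\xi_2$. We find
\[
\|w_h\|^2\le Cs\int_\R\frac{(1-\cos r)^2}{|r|^3}\dd r<\infty ,
\]
a bound independent of $h$, $x$ and $\alpha$. Also, $\tilde w_h\to0$ pointwise as $h\to0$. A bounded family in $L^2$ that tends to $0$ pointwise tends to $0$ weakly. Since $A[x,y]$ has norm $\sqrt{3s}$ and does not depend on $h$, we conclude that
\begin{equation}\label{eq:K}
K_h\text{ is uniformly bounded for }h\le1,\qquad K_h(x,\alpha)\to0\text{ for all }x,\alpha .
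\end{equation}

\emph{Step 3: synthesis of $g$.} Let $\alpha\in[\alpha_0,\beta_0]$ and $v=z_+-x=te_\alpha+he_{\alpha+\pi/2}$. For small $h$, the function $|e^{-i\ip\xi v}-1|$ is bounded away from $0$ on the support of $\tilde g$, uniformly in $\alpha$, $t$ and $h$. Therefore $\tilde g(\xi)/(e^{-i\ip\xi v}-1)$ is the Fourier transform of a real Schwartz function $f_v$, and $|f_v(x)|\le C(1+|x|)^{-3}$ uniformly. By construction, $g=\int f_v(x)(\chi_{x+v}-\chi_x)\dd x$. Applying $P_{\alpha,\alpha+a}$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:limit}
\int_s^{2s}\frac1h\int_{\alpha_0}^{\beta_0}\|P_{\alpha,\alpha+a}g\|^2\dd\alpha\dd t
\le C'\int_{\alpha_0}^{\beta_0}\int_{\R^2}\frac{K_h(x,\alpha)}{(1+|x|)^3}\dd x\dd\alpha .
\end{equation}
The right-hand side tends to $0$ by~\eqref{eq:K} and dominated convergence.

The function $F(\alpha)=\|P_{\alpha_0,\alpha}g\|^2$ is continuous and vanishes at $\alpha_0$. For small $h$, Lemma~\ref{lem:orth} gives $\|P_{\alpha,\alpha+a}g\|^2=F(\alpha+a)-F(\alpha)$. So the inner integral on the left of~\eqref{eq:limit} equals $\int_{\beta_0}^{\beta_0+a}F-\int_{\alpha_0}^{\alpha_0+a}F$. Since $a/h\to1/t$ uniformly, the left-hand side tends to $F(\beta_0)\log2$. Hence $F(\beta_0)=0$.
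\end{proof}

\begin{prop}\label{prop:two}
Theorem~\ref{th:unique} holds for $N=d=2$.
\end{prop}

\begin{proof}
Let $\alpha<\beta<\alpha+\pi$. We have $A_\alpha=P_{\alpha,\beta}+P_{\beta,\alpha+\pi}$, and the projections $Q_{\alpha,\beta}$ and $Q_{\beta,\alpha+\pi}$ are complementary. Lemma~\ref{lem:thin}, applied to both arcs, gives $P_{\alpha,\beta}=A_\alpha Q_{\alpha,\beta}$. Thus $A_\beta=A_\alpha(1-2Q_{\alpha,\beta})$, and
\[
\ip{A_\alpha g}{A_\beta g'}=\ip g{(1-2Q_{\alpha,\beta})g'}=\ip{J_\alpha g}{J_\beta g'}.
\]
With Lemma~\ref{lem:parallel}, this shows that $E=0$. By~\eqref{eq:corner}, any two of the three numbers $c(x;[y,z])$, $c(y;[z,x])$ and $c(z;[x,y])$ now have sum zero. Hence $c=0$, and~\eqref{eq:split} yields
\[
2\psi(\delta_x+\delta_y,\delta_{x'}+\delta_{y'})=\|\chi_x+\chi_y-\chi_{x'}-\chi_{y'}\|^2+\big\||\chi_x-\chi_y|-|\chi_{x'}-\chi_{y'}|\big\|^2 .
\]
The right-hand side does not involve $\psi$. Since $\SW$ also satisfies the hypothesis, $\psi=\SW$.
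\end{proof}

\subsection{The General Case}

Let $N,d\ge2$. For $Z\in\Cl_{N-1}(\R^d)$, Lemma~\ref{lem:dense} gives an isometry $U_Z:\Od\to\F$ with
\[
U_Z(\chi_y-\chi_x)=\Phi(Z+\delta_y)-\Phi(Z+\delta_x).
\]
We first show that moving a point of $Z$ affects $U_Z$ only through the hyperplanes that the point crosses.

\begin{lem}\label{lem:local}
Let $Z=Z_0+\delta_y$ and $Z'=Z_0+\delta_{y'}$. If $g\in\Od$ vanishes wherever $\chi_y\ne\chi_{y'}$, then $U_Zg=U_{Z'}g$.
\end{lem}

\begin{proof}
Let $D=U_Z-U_{Z'}$, and let $\Pi$ be the projection of $\Od$ that multiplies by $|\chi_y-\chi_{y'}|$. We must show that $D(1-\Pi)=0$.

Fix a two-dimensional plane $L$ through $y$ and $y'$, and let $\Od_L$ be the closed span of the dipoles with endpoints in $L$. By Lemma~\ref{lem:dense}(i) applied in $L$, the space $\Od_L$ consists of all the elements of $\Od$ that are functions of $H\cap L$. In particular, it is invariant under $\Pi$.

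By Proposition~\ref{prop:two}, $\psi(Z_0+\cdot,Z_0+\cdot)=\SW$ on $\Cl_2(L)$. The feature map~\eqref{eq:model} sends $\delta_x+\delta_y$ to $(\chi_x+\chi_y-\chi_x\chi_y,\ \chi_x\chi_y)$. In this model, if $g$ is a finite combination of dipoles of $L$, then $Dg$ becomes $(\chi_y-\chi_{y'})\,(-g,g)$. Hence $\|Dg\|^2=2\|\Pi g\|^2$ on $\Od_L$, so $D(1-\Pi)$ vanishes on $\Od_L$. Each dipole $\chi_x-\chi_y$ lies in some $\Od_L$, and these dipoles have dense span in $\Od$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Identify $\Od$ with $L^2(\HH^+,2\lambda)$ by restriction to $\HH^+=\{H(\theta,t):\theta_1>0\}$. Let $p_R=(R,0,\dots,0)$. On any compact subset of $\HH^+$, we have $\chi_{p_R}=1$ and $\chi_{-p_R}=0$ for large $R$.

\emph{Step 1: $\Phi$ is a linear image of $\Psi$.} For $1\le k\le N$ and $g$ with compact support in $\HH^+$, define
\[
V_kg=U_{(k-1)\delta_{p_R}+(N-k)\delta_{-p_R}}\,g\qquad(R\text{ large}).
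\]
By Lemma~\ref{lem:local}, this does not depend on $R$. So $V_k$ extends to a linear isometry $\Od\to\F$. We claim that for all $Z$ and $g$,
\begin{equation}\label{eq:UV}
U_Zg=\sum_{k=1}^NV_k\big(\one_{Z(H)=k-1}\,g\big).
\end{equation}
By linearity and density, we may assume that $g$ has compact support and that $\chi_z$ is constant on $\{g\ne0\}$ for each point $z$ of $Z$. Move each $z$ in turn to $p_R$ or $-p_R$, according to whether this constant is $1$ or $0$. By Lemma~\ref{lem:local}, $U_Zg$ does not change, which proves the claim.

Now $\Psi_k(Z+\delta_y)-\Psi_k(Z+\delta_x)=\one_{Z(H)=k-1}(\chi_y-\chi_x)$. Passing from $Y$ to $X$ one point at a time, we deduce from~\eqref{eq:UV} that
\begin{equation}\label{eq:linear}
\Phi(X)-\Phi(Y)=\sum_{k=1}^NV_ku_k,\qquad\text{where }u_k=(\Psi_k(X)-\Psi_k(Y))|_{\HH^+}.
\end{equation}
Since $\sum_k\|u_k\|^2=2\int_{\HH^+}|X(H)-Y(H)|\dd\lambda=\SW(X,Y)$, it remains to show that the forms $M_{jk}(g,g')=\ip{V_jg}{V_kg'}$ vanish for $j<k$.

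\emph{Step 2: $M_{jk}$ is antisymmetric.} Let $m=k-j+1$ and $Z_R=(j-1)\delta_{p_R}+(N-k)\delta_{-p_R}$. The clouds $X=Z_R+m\delta_y$ and $Y=Z_R+m\delta_x$ are aligned, so $\psi(X,Y)=m|x-y|$. As $R\to\infty$, the function $u_l$ tends pointwise to $\chi_y-\chi_x$ if $j\le l\le k$, and to $0$ otherwise. It is dominated by $|\chi_y-\chi_x|$. So~\eqref{eq:linear} gives
\[
\|(V_j+\dots+V_k)(\chi_y-\chi_x)\|^2=m|x-y|.
\]
By Lemma~\ref{lem:dense}(ii), $m^{-1/2}(V_j+\dots+V_k)$ is an isometry. This means that $\sum_{j\le l<l'\le k}M_{ll'}(g,g)=0$ for all $g$. Induction on $k-j$ gives $M_{jk}(g,g)=0$.

\emph{Step 3: $M_{jk}$ vanishes.} Let $H,H'\in\HH^+$ with $H'\not\subset H$. Form a cloud $Z$ with $j-1$ points in $H\cap H'$, with $k-j$ points in $H'$ outside the closure of $H$, and with $N-k$ points outside both closures. Then $Z(\cdot)=j-1$ on a neighborhood of $H$, and $Z(\cdot)=k-1$ on a neighborhood of $H'$. These neighborhoods are disjoint. If $g$ and $g'$ are supported in the first and the second respectively, then~\eqref{eq:UV} gives
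\[
M_{jk}(g,g')=\ip{U_Zg}{U_Zg'}=\ip g{g'}=0 .
\]
By antisymmetry, the same conclusion holds near any two distinct half-spaces $H,H'$. Cutting the supports into small pieces, we get $M_{jk}(g,g')=0$ whenever $g$ and $g'$ have disjoint compact supports. By inner regularity, this extends to all $g,g'$ with $gg'=0$.

Thus $M_{jk}(\one_S,\one_{S'})=0$ whenever $S,S'$ have finite measure and are disjoint or equal. So $M_{jk}$ vanishes on simple functions, and hence everywhere.
\end{proof}

\begin{cor}\label{cor:unique}
\emph{(i)} If $\psi$ is c.n.d.\ on $\Cl_N(\R^d)$ and $\SW\le\psi\le\W$, then $\psi=\SW$.

\emph{(ii)} Let $k>0$ be a symmetric function on $\Cl_N(\R^d)^2$ such that $k^t$ is positive definite for all $t>0$. If $k=\exp(-\W/2\sigma^2)$ on aligned pairs, then $k=\exp(-\SW/2\sigma^2)$.

\emph{(iii)} $\SW$ is the only c.n.d.\ function on $\Pf(\R^d)$ that is exact on lines. On probability measures with finite first moment, it is the only such function that is continuous for $\W$.
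\end{cor}

\begin{proof}
In (i), the two bounds agree on aligned pairs. For (ii), apply the theorem to $-2\sigma^2\log k$. For (iii), applying it to $N\psi(X/N,Y/N)$ settles the case of rational weights. Transferring mass $m$ from $x$ to $y$ moves a feature map of $\psi$ by $\sqrt{m|x-y|}$, so $\psi$ is continuous in the weights. The last assertion follows by density.
\end{proof}

In particular, if one replaces $\SW$ in~\eqref{eq:diag} by any c.n.d.\ function on the clouds of $\R^2$ that is exact on lines, one recovers the kernel of~\cite{CCO}, up to the normalization of the bandwidth.

\subsection{Robustness}

\begin{thm}\label{th:robust}
For all $N\ge1$ and $\eta>0$ there is $\varepsilon>0$ such that the following holds in every dimension $d$. If $\psi$ is c.n.d.\ on $\Cl_N(\R^d)$ and $|\psi-\W|\le\varepsilon\W$ on aligned pairs, then $|\psi-\SW|\le\eta\,\SW$ on all pairs.
\end{thm}

\begin{proof}
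Suppose not. Then there are functions $\psi_n$ with tolerances $\varepsilon_n\to0$, and pairs $X_n\ne Y_n$ that violate the conclusion. Restricting to the affine span of $X_n$ and $Y_n$ and passing to a subsequence, we may assume that the dimension is a fixed $d\le2N-1$. Rescale so that $\W(X_n,Y_n)=1$, and label the points so that $|x_{n,i}-y_{n,i}|\le1$.

Along a further subsequence, the indices split into clusters $a=1,\dots,r$, with sizes $N_a$ and base points $o_{n,a}$, such that:
\begin{itemize}
\item the parts of $X_n$ and $Y_n$ in cluster $a$, translated by $-o_{n,a}$, converge to clouds $X^a$ and $Y^a$;
\item for $a\ne a'$, the vector $o_{n,a'}-o_{n,a}$ tends to infinity, with a limiting direction $e_{aa'}$.
\end{itemize}
View $\psi_n$ as a function on $\prod_a\Cl_{N_a}(\R^d)$, by translating the $a$th cloud by $o_{n,a}$ and taking the sum. The pseudometrics $\sqrt{\psi_n}$ are equicontinuous, because one-point moves are aligned. So a subsequence of $\psi_n$ converges locally uniformly to a c.n.d.\ function $\psi_\infty$, with a feature map $\Phi$. When all clusters but one are frozen, $\psi_\infty$ is exact on lines, and so equals $\SW$ by Theorem~\ref{th:unique}.

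Now freeze all points except a point $x$ of cluster $a$ and a point $y$ of cluster $a'\ne a$. Write $\Phi(x,y)$ for the feature, and put $e=e_{aa'}$. At stage $n$, sliding these two points along the line that joins them produces an aligned pair. The direction of that line tends to $e$. Hence
\[
\|\Phi(x+se,y+te)-\Phi(x,y)\|^2=|s|+|t|\qquad\text{for all }x,y,s,t .
\]
It follows that $\Phi(x,y)$, $\Phi(x+se,y)$, $\Phi(x+se,y+te)$ and $\Phi(x,y+te)$ form a rectangle.

Let $U_y$ and $U'_x$ be the isometries that Lemma~\ref{lem:dense} attaches to $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$. The rectangles show that $U_y=U_{y+te}$ on dipoles parallel to $e$, and hence on $\Od$. Evaluating at $\chi_{x'}-\chi_x$, we find that $U'_x=U'_{x'}$ on dipoles parallel to $e$, and hence on $\Od$, for all $x,x'$. So $U'_x$ does not depend on $x$. Likewise, $U_y$ does not depend on $y$. The right angles of the rectangles show, again by density, that these two isometries have orthogonal ranges.

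Consequently $\Phi$ is a sum of functions of the individual clusters, with mutually orthogonal increments. Therefore
\[
\psi_n(X_n,Y_n)\longrightarrow\sum_a\SW(X^a,Y^a).
\]
The same argument, with $\SW$ in place of $\psi_n$, shows that $\SW(X_n,Y_n)$ has the same limit along a subsequence. This limit is positive, since $\sum_a\W(X^a,Y^a)\ge1$. So the ratio tends to $1$, a contradiction.
\end{proof}

\section{Maximal Discriminativity}\label{sec:max}

We now prescribe only the cost of moving mass from one point to another. There are then many solutions, and we show that slicing gives the largest. In this section, weights are real and the triangle inequality is assumed.

\subsection{Probability Measures}

\begin{defin}
Let $\rho$ be a pseudometric on a set $\Omega$. A pseudometric $\psi$ on $\Pf(\Omega)$ is \emph{calibrated} on $\rho$ if $\psi(\mu,\nu)=m\rho(x,y)$ whenever $\mu-\nu=m(\delta_x-\delta_y)$ with $m\ge0$.
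\end{defin}

Let $\Omega\subseteq\R^d$ be open and convex. A \emph{Crofton measure} is an even positive Radon measure $\omega$ on $\HH_\Omega$ such that $\omega\{H:x\in\partial H\}=0$ for all $x\in\Omega$. It defines
\[
\rho_\omega(x,y)=\int|\chi_x-\chi_y|\dd\omega,\qquad \SW_\omega(\mu,\nu)=\int|\mu(H)-\nu(H)|\dd\omega(H).
\]
The pseudometric $\rho_\omega$ is continuous and additive along lines, and $\SW_\omega$ is a c.n.d.\ pseudometric calibrated on it. The restriction of $\lambda$ gives the Euclidean distance and $\SW$. Other choices give every norm on the plane, and hyperbolic space in the Klein model.

\begin{thm}\label{th:max}
Let $\omega$ be a Crofton measure on an open convex set $\Omega\subseteq\R^d$. Every c.n.d.\ pseudometric $\psi$ on $\Pf(\Omega)$ that is calibrated on $\rho_\omega$ satisfies $\psi\le\SW_\omega$.
\end{thm}

We say that a Borel measure $w$ on the subsets of a countable set $\Lambda$ \emph{represents} $\rho$ if
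\[
\rho(x,y)=\int|\one_S(x)-\one_S(y)|\dd w(S)\qquad\text{for all }x,y\in\Lambda.
\]

\begin{lem}\label{lem:cuts}
Let $\Lambda$ be countable, let $o\in\Lambda$, and let $\psi$ be a c.n.d.\ pseudometric on $\Pf(\Lambda)$ calibrated on $\rho$. For all $\mu,\nu\in\Pf(\Lambda)$, there is a measure $w$ on the nonempty subsets of $\Lambda\setminus\{o\}$ that represents $\rho$ and satisfies $\psi(\mu,\nu)\le\int|\mu(S)-\nu(S)|\dd w(S)$.
\end{lem}

\begin{proof}
Suppose first that $\Lambda$ is finite. By the triangle inequality, the identity map from the simplex $\Pf(\Lambda)$ to $(\Pf(\Lambda),\psi)$ is Lipschitz. Kirchheim's metric differentiation theorem~\cite{Kirchheim} gives, at almost every interior point $\zeta$, a seminorm $\|\cdot\|_\zeta$ on measures of mass zero such that
\[
\psi(\zeta+u,\zeta+u')=\|u-u'\|_\zeta+o(|u|+|u'|).
\]
Hence $\|\delta_x-\delta_y\|_\zeta=\rho(x,y)$, and $\|u-u'\|_\zeta$ is c.n.d. A finite-dimensional seminorm with the latter property embeds linearly and isometrically in $L_1$~\cite{BDK}. That is, $\|u\|_\zeta=\int|\int f\dd u|\dd\gamma(f)$ for some measure $\gamma$ on functions $f:\Lambda\to\R$.

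We have $|\int f\dd u|\le\int_\R|u\{f>t\}|\dd t$, with equality when $u=\delta_x-\delta_y$. Take the image of $\gamma\otimes\mathrm dt$ under $(f,t)\mapsto\{f>t\}$, replace each set containing $o$ by its complement, and discard the empty set. We obtain a measure $w_\zeta$ that represents $\rho$ and satisfies $\|u\|_\zeta\le\int|u(S)|\dd w_\zeta$.

The measures on nonempty subsets of $\Lambda\setminus\{o\}$ that represent $\rho$ form a compact polytope. Let $M$ be the maximum of $\int|\mu(S)-\nu(S)|\dd w$ on it. Then $\|\nu-\mu\|_\zeta\le M$ for almost every $\zeta$. By Fubini's theorem and integration along segments, $\psi(\zeta,\zeta+t(\nu-\mu))\le|t|M$ on almost every line of direction $\nu-\mu$. By continuity, $\psi(\mu,\nu)\le M$.

For countable $\Lambda$, apply this to finite sets $\Lambda_n\uparrow\Lambda$ that contain $o$ and both supports, obtaining measures $w_n$. In the product topology, the space of nonempty subsets of $\Lambda\setminus\{o\}$ is the union of the compact open sets $\{S:x\in S\}$. These have $w_n$-mass $\rho(x,o)$ for large $n$, so a subsequence of $w_n$ converges vaguely. All the integrands in the statement are continuous with compact support, so the limit has the required properties.
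\end{proof}

The next lemma is a form of the correspondence between metrics and hyperplane measures of~\cite{Amb,Alex}.

\begin{lem}\label{lem:half}
Let $\omega$ be a Crofton measure on $\Omega$, and let $w$ represent $\rho_\omega$ on $\Lambda=\Omega\cap\Q^d$. Then $\int|u(S)|\dd w(S)=\int|u(H)|\dd\omega(H)$ for every finitely supported signed measure $u$ of mass zero on $\Lambda$.
\end{lem}

\begin{proof}
Discard the sets $\emptyset$ and $\Lambda$. If $x,y,z\in\Lambda$ and $y\in[x,z]$, the triangle inequality for $\rho_\omega$ is an equality. So the sets $S$ that separate $y$ from both $x$ and $z$ form a $w$-null set. Thus for almost every $S$, both $S$ and $\Lambda\setminus S$ are closed under rational convex combinations. Their convex hulls are then disjoint, because two rational polytopes that meet have a common rational point.

Hence there is $H_S\in\HH_\Omega$ with $H_S\cap\Lambda\subseteq S\subseteq\overline{H_S}$. It is unique because $\Lambda$ is dense in $\Omega$. It depends continuously on $S$, since these inclusions pass to limits. Let $\omega'$ be the even part of the image of $w$ under $S\mapsto H_S$.

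A hyperplane that meets the interior of a simplex with vertices in $\Lambda$ strictly separates two of the vertices. So the $\omega'$-mass of the corresponding half-spaces is at most the sum of the $\rho_\omega$-lengths of the edges. Taking small simplices, we see that $\omega'$ is a Crofton measure. In particular, $S=H_S\cap\Lambda$ for almost every $S$. Then $\rho_{\omega'}=\rho_\omega$ on $\Lambda$, and on $\Omega$ by continuity. Lemma~\ref{lem:crofton} gives $\omega'=\omega$, and the statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
For measures supported on $\Omega\cap\Q^d$, combine Lemmas~\ref{lem:cuts} and~\ref{lem:half}. Calibrated pseudometrics are continuous in the positions of the atoms, which gives the general case.
\end{proof}

\subsection{Persistence Diagrams}

Theorem~\ref{th:max} does not apply directly to $\SW_\Delta$, whose one-point costs do not come from a Crofton measure. The conclusion holds nonetheless. The competitors below are defined only on diagrams, and need not be of the form~\eqref{eq:diag}.

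\begin{thm}\label{th:diag}
Let $\psi$ be a c.n.d.\ pseudometric on weighted diagrams. Suppose that $\psi(\mu,\nu)=\SW_\Delta(\mu,\nu)$ whenever $\mu-\nu$ is a multiple of some $\delta_x$ or of some $\delta_x-\delta_y$. Then $\psi\le\SW_\Delta$.
\end{thm}

\begin{proof}
Rotate the plane so that diagrams live in $\Omega=\{x_2>0\}$. Write $x^r=(x_1,r)$, so that $\pi_\Delta x=x^0$. By continuity, we may assume that $\mu$ and $\nu$ are supported on $\Lambda=\Omega\cap\Q^2$. Add a point $o$ that stands for the diagonal, and put
\[
\rho(x,y)=\SW_\Delta(\delta_x,\delta_y),\qquad\rho(x,o)=\SW_\Delta(\delta_x,0)=x_2.
\]
Let $m$ exceed the masses of $\mu$ and $\nu$. The pseudometric $(\zeta,\zeta')\mapsto m^{-1}\psi(m\zeta|_\Lambda,m\zeta'|_\Lambda)$ on $\Pf(\Lambda\cup\{o\})$ is c.n.d.\ and calibrated on $\rho$. So Lemma~\ref{lem:cuts} gives a measure $w$ on subsets of $\Lambda$ that represents $\rho$, with
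\[
\psi(\mu,\nu)\le\int|u(S)|\dd w(S),\qquad u=\mu-\nu .
\]
We show that this integral equals $\SW_\Delta(\mu,\nu)$.

For $r<R$ we have $\rho(o,x^r)+\rho(x^r,x^R)=\rho(o,x^R)$. Hence $\one_S(x^r)$ is nondecreasing in the rational number $r$, for almost every $S$. Let $S^*$ be the union of $S$ with all the vertical columns of $\Lambda$ that $S$ misses. Then
\begin{equation}\label{eq:star}
\one_{S^*}(x)=1+\one_S(x)-\lim_{R\to\infty}\one_S(x^R).
\end{equation}
We claim that the image of $w$ under $S\mapsto S^*$ represents the Euclidean distance.

The functions $g_x=\chi_x-\chi_{x^0}$ take values in $\{0,\sgn\theta_2\}$. Therefore $\|g_x\|^2=\rho(x,o)$ and $\|g_x-g_y\|^2=\rho(x,y)$. So there is a linear isometry $T$ from the closed span of $\{g_x:x\in\Lambda\}$ into $L^2(w)$, with $Tg_x(S)=\one_S(x)$. As $R\to\infty$ through the integers, the vectors
\[
g_x-g_{x^R}-g_y+g_{y^R}=\chi_x-\chi_y-(\chi_{x^R}-\chi_{y^R})
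\]
stay bounded in norm and converge almost everywhere, hence weakly, to $\chi_x-\chi_y$. By~\eqref{eq:star}, their images under $T$ converge almost everywhere, hence weakly, to $\one_{S^*}(x)-\one_{S^*}(y)$. This function is therefore $T(\chi_x-\chi_y)$, and its squared norm is $|x-y|$. This proves the claim.

For rational $r>0$, let $u^r$ be the image of $u$ under $x\mapsto x^r$. The measure $u-u^r$ has mass zero on each column, so it gives the same value to $S$ and to $S^*$. By Lemma~\ref{lem:half},
\[
\int|(u-u^r)(S)|\dd w(S)=\int|(u-u^r)(H)|\dd\lambda(H).
\]
Let $r\to0$. The right-hand side tends to $\SW_\Delta(\mu,\nu)$. The left-hand side tends to $\int|u(S)|\dd w$, because $\int|u^r(S)|\dd w\le r\,|u|(\Omega)$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Bounded domains.} The proof of Theorem~\ref{th:unique} sends points to infinity. Some global argument of this kind is necessary.

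\begin{prop}
For every $N\ge2$, there is a c.n.d.\ function on the $N$-point clouds of the closed unit disc that is exact on lines and differs from $\SW$.
\end{prop}

\begin{proof}
With $u_k=\Psi_k(X)-\Psi_k(Y)$, put
\[
G(X,Y)=\int_0^{2\pi}\cos4\alpha\iint_{s>t}u_N(e_\alpha,s)\,u_1(e_\alpha,t)\dd s\dd t\dd\alpha .
\]
The functions $u_k$ vanish for $|t|>1$, so $G$ is a bounded quadratic form in $\Psi(X)-\Psi(Y)$. For small $\varepsilon>0$, the function $\SW+\varepsilon G$ is thus a nonnegative quadratic form in $\Psi(X)-\Psi(Y)$, and is c.n.d.

The function $u_N$ is supported between the smallest projections of $X$ and $Y$, and $u_1$ between the largest. So $G(X,Y)=0$ if the clouds share a point. If they are aligned and share no point, then they lie on a common line, say of direction $e$. The inner integral is then a constant multiple of $\ip{e_\alpha}e^2$, which is orthogonal to $\cos4\alpha$. Hence $\SW+\varepsilon G$ is exact on lines.

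Finally, for $X=\delta_{(1,0)}+(N-1)\delta_{(0,1)}$ and $Y=N\delta_0$, we get
\[
G(X,Y)=2\int_0^{\pi/4}\sin^2\alpha\,\cos4\alpha\dd\alpha=-\tfrac16 .\qedhere
\]
\end{proof}

\paragraph{Fewer constraints.} It is not enough in Theorem~\ref{th:unique} to prescribe $\psi$ on pairs of clouds contained in a common line. For $N\ge3$ in the plane, one could add to $\SW$ the absolute difference between the areas of the convex hulls. Calibration does not give uniqueness either, since the distance between the means is calibrated and c.n.d.

\paragraph{Stability alone.} For a $1$-Lipschitz function $f$, the pseudometric $\psi_f(\mu,\nu)=|\int f\dd(\mu-\nu)|$ is c.n.d.\ and at most $\W$. By Kantorovich duality, it equals $\W$ on any given pair for a suitable $f$. So calibration cannot be replaced by the bound $\psi\le\W$ in Theorem~\ref{th:max}. Moreover, $\W/\SW$ is unbounded on planar clouds as $N\to\infty$, by~\cite{NS}. The functions $\SW+\varepsilon\psi_f$ therefore show that the tolerance in Theorem~\ref{th:robust} must depend on $N$.

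\paragraph{The $\ell_\infty$ ground metric.} Diagram distances are traditionally defined with $\|x\|_\infty=\frac12|x_1+x_2|+\frac12|x_1-x_2|$. The Crofton measure of this norm has only two slicing directions. By Theorem~\ref{th:max}, every c.n.d.\ pseudometric on $\Pf(\R^2)$ calibrated on it vanishes between $\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$ and $\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$. A calibrated substitute that separates measures must therefore use another ground metric, as the Euclidean slicing of~\cite{CCO} does.

\section{Conclusion}

We have shown that the one-dimensional Wasserstein kernels, prescribed on all aligned pairs of $N$-point clouds in $\R^d$, have exactly one positive infinitely divisible extension, namely the Sliced Wasserstein kernel. When weights are real and only the costs of elementary moves are fixed, slicing gives the largest conditionally negative definite pseudometric, both for probability measures and for persistence diagrams. Within this class, a substitute that separates even one pair better than slicing must change the cost of some elementary move.

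Two questions remain open: to make the tolerance in Theorem~\ref{th:robust} explicit, and to decide whether the triangle inequality in Theorem~\ref{th:max} can be weakened to the bound $\psi\le\W$ in the Euclidean case.

\end{document}
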